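# Logistic regression adjustment without regularity conditions in randomized experiments with non-compliance and a binary outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression is a standard working model for covariate adjustment with a binary response. Its randomization-based theory assumes that the fitted model converges to a well-conditioned population model. Non-compliance often breaks this assumption, because the treatment received can be constant within an arm or perfectly separated by the covariates. We show that the assumption can be dropped. We prove a non-asymptotic normal approximation for the logistic Oaxaca–Blinder estimator that holds for every finite population of $n$ units and every matrix of $p$ covariates. It allows misspecification, separation, collinearity, arbitrary outliers, and fits that do not converge. The resulting confidence sets for the complier average treatment effect are uniformly valid when $p\log n=o(n^{1/2})$, and we show that this condition cannot be weakened. The results extend to the multiplicative complier average treatment effect and to rare outcomes.

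## 1 Introduction

The appeal of a randomized experiment is that inference can rest on the assignment mechanism alone. When some units do not follow their assignment, monotonicity and an exclusion restriction identify the complier average treatment effect (CATE) as a ratio of two intention-to-treat (ITT) effects (Angrist et al., 1996).

Baseline covariates can make the estimates more precise. Lin (2013) justified linear adjustment without a linear model. For binary outcomes, Freedman (2008) and Hansen and Bowers (2009) studied estimators that average logistic predictions. Guo and Basse (2020) gave a general central limit theorem for such Oaxaca–Blinder estimators, and Cohen and Fogarty (2020) added a calibration step. Ren (2021), the starting point of this paper, carried these methods over to non-compliance by fitting logistic models to both the outcome and the treatment received.

This theory allows the working model to be wrong, but requires it to be regular. Guo and Basse fix the dimension and assume that the fitted function approaches a deterministic one. Ren assumes that each population logistic regression has a unique solution, with a Hessian bounded below, and that the covariates have bounded fourth moments. Under non-compliance, these conditions fail in ordinary cases. In Ren's simulation, the treatment received is a threshold function of one covariate, so its population logistic regression has no solution. In Ren's application, no control unit receives the treatment, with the same consequence. The intervals nevertheless cover well in the simulation. This raises the question of whether the conditions are needed at all.

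A related question is how many covariates may be used. Lei and Ding (2021) studied it for least squares under conditions on the leverage scores. For generalized linear models, Alene et al. (2026) examined the standard estimator with many covariates, and Zhao et al. (2026) proposed a jackknife modification. To our knowledge, no earlier result justifies the ordinary logistic estimator uniformly over covariates, even with one covariate and perfect compliance.

We answer both questions for the unmodified estimator. First, we bound the error of its normal approximation by a constant times $\{(p+1)\log n/n^{1/2}\}^{1/3}$ whenever this quantity is below one. The constant depends only on the allocation ratio. The approximating variance must be random, because one unit's assignment can change the entire fit. Second, we deduce coverage bounds for the CATE with no condition on the covariates. Third, we show that uniform validity fails as soon as $p\log n/n^{1/2}$ stays away from zero.

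Section 2 sets up the problem, and Section 3 states the main results. Section 4 treats the multiplicative effect, and Section 5 discusses limitations. All proofs are in the Supplementary Material.

## 2 Framework, notation, and assumptions

Unit $i=1,\dots,n$ has fixed covariates $X_i\in\mathbb R^p$, and we write $\tilde X_i=(1,X_i^{\rm T})^{\rm T}$. Under assignment $z=0,1$, it has a fixed binary outcome $Y_i(z)$ and a fixed binary treatment received $D_i(z)$. The assignment vector $Z$ is uniform over binary vectors with $n_1$ ones. Let $n_0=n-n_1$ and $\pi=n_1/n$.

For a binary response $R$, the ITT effect is $\tau_R=n^{-1}\sum_i\{R_i(1)-R_i(0)\}$. The CATE $\tau$ is the average of $Y_i(1)-Y_i(0)$ over the compliers, the units with $D_i(1)>D_i(0)$.

**Condition 1.** $\min(n_1,n_0)>p+1$, and $\pi_0\le\pi\le1-\pi_0$ for a constant $\pi_0>0$.

**Condition 2.** (i) $Y_i(1)=Y_i(0)$ whenever $D_i(1)=D_i(0)$; (ii) $D_i(1)\ge D_i(0)$ for all $i$; (iii) $\tau_D>0$.

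Condition 1 concerns only the design. Condition 2 is used only for identification: it gives $\tau=\tau_Y/\tau_D\in[-1,1]$.

We write $\mathrm{Var}_n$ for the finite-population variance with divisor $n-1$, and $q$ for the upper $\alpha/2$ standard normal quantile. The letter $C$ denotes constants that depend only on $\pi_0$ and, in coverage statements, on $\alpha$.

## 3 Logistic Oaxaca–Blinder estimator

### 3.1 Normal approximation

Let $\mathcal R$ be a family of at most four binary responses, such as $\{Y,D\}$. For $R\in\mathcal R$, $z=0,1$, and a set $S$ of units, define
$$
L_{R,z}(\theta;S)=\sum_{i\in S}\big\{-R_i(z)\tilde X_i^{\rm T}\theta+\log(1+e^{\tilde X_i^{\rm T}\theta})\big\}+J(\theta).
$$
Ordinary logistic regression has $J=0$. We also allow any fixed, finite, convex penalty with $J\ge J(0)=0$ that does not involve the intercept.

A minimizer need not exist or be unique. We therefore call $\hat\mu_R(z)\in[0,1]^n$ a *logistic fit* if it lies in the closure of the set of vectors $\{(1+e^{-\tilde X_i^{\rm T}\theta})^{-1}\}_{i=1}^n$ for which $L_{R,z}(\theta;\{i:Z_i=z\})$ is within $1/n$ of its infimum. Logistic fits always exist. They include the usual fit, and fitted probabilities of 0 or 1 under separation. Our results hold for any rule that selects one for each assignment.

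Set $\hat R_i(z)=R_i(z)$ if $Z_i=z$, and $\hat R_i(z)=\hat\mu_{R,i}(z)$ otherwise. The estimators are
$$
\hat\tau_R=\frac1n\sum_{i=1}^n\{\hat R_i(1)-\hat R_i(0)\},\qquad \hat\tau_{\rm OB}=\hat\tau_Y/\hat\tau_D .
$$

For fixed coefficients $c=(c_R)_{R\in\mathcal R}$, let $\tau_c=\sum_Rc_R\tau_R$ and $\hat\tau_c=\sum_Rc_R\hat\tau_R$. Define the residuals $\hat A_i(z)=\sum_Rc_R\{R_i(z)-\hat\mu_{R,i}(z)\}$ for all $n$ units, and put
$$
\sigma_c^2=\frac{\mathrm{Var}_n\{\hat A(1)\}}{\pi}+\frac{\mathrm{Var}_n\{\hat A(0)\}}{1-\pi}-\mathrm{Var}_n\{\hat A(1)-\hat A(0)\},\qquad
\hat\sigma_c^2=\frac{s_1^2}{\pi}+\frac{s_0^2}{1-\pi}.
$$
Here $s_z^2$ is the sample variance of $\hat A_i(z)$ in arm $z$, with divisor $n_z-p-1$. Thus $\sigma_c^2$ is Neyman's variance formula evaluated at the realized fits, and $\hat\sigma_c^2$ is its usual estimator. Finally, let
$$
\nu=(p+1)\log n,\qquad \Lambda=\max_{R,z}\inf_\theta L_{R,z}(\theta;\{1,\dots,n\}),\qquad \delta=\frac{(\Lambda\nu)^{1/3}+\nu}{n^{1/2}}.
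$$
Taking $\theta=0$ shows that $\Lambda\le n\log2$. Hence every population satisfies
$$
\delta\le(\nu/n^{1/2})^{1/3}+\nu/n^{1/2}.
$$

**Theorem 1.** *Under Condition 1, for every finite population, every choice of logistic fits, and every $c$ with $\max_R|c_R|\le1$, there is a standard normal variable $N$, on an extension of the probability space, such that*
$$
E\big|n^{1/2}(\hat\tau_c-\tau_c)-\sigma_cN\big|\le C\delta,\qquad E(\sigma_c-\hat\sigma_c)_+^2\le C\nu/n .
$$

In particular, suppose that $p\log n=o(n^{1/2})$ and that $\sigma_c$ is bounded away from zero in probability. Then $n^{1/2}(\hat\tau_c-\tau_c)/\sigma_c$ converges in distribution to $N(0,1)$, and $\hat\sigma_c$ is asymptotically conservative.

**Remark 1.** The random $\sigma_c$ cannot be replaced by a deterministic sequence. Take $\pi\to1/2$ and one covariate. Put $4m$ units at $X=0$ with event rate $1/4$ and $4m$ units at $X=1$ with event rate $3/4$, all with $Y(1)=Y(0)$. Add one unit with a sufficiently large $X$, $Y(1)=0$, and $Y(0)=1$. When this unit is treated, it flattens the fit in the treated arm (see Section A.4). Conditioning on its assignment shows that $n^{1/2}(\hat\tau_Y-\tau_Y)$ converges to an equal mixture of $N(0,13/16)$ and $N(0,3/4)$.

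**Remark 2.** The proof replaces the population fit by a random draw from a tempered posterior distribution, which is used only in the analysis. The draw is close to the actual fit. Yet it becomes exactly independent of the assignment after about $n^{1/2}\delta$ assignments are changed. The main work is to show that replacing the fit by the draw barely changes the estimator.

Several ingredients adapt known ideas. Stability of tempered posteriors underlies the exponential mechanism of McSherry and Talwar (2007). Lemma 4 compares stationary laws through a contracting chain, as in Bresler and Nagaraj (2019) and Reinert and Ross (2019). Lemma 2 combines self-concordance (Bach, 2010) with weights of Lewis type (Cohen and Peng, 2015; Jambulapati et al., 2024). Lemma 5 is a discrete analog of the change of variables for monotone shifts (Üstünel and Zakai, 2000).

### 3.2 Confidence sets for the CATE

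Take $\mathcal R=\{Y,D\}$ and a floor $\underline\sigma\in(0,1]$. For real $t$, let $\tilde\sigma(t)=\max(\hat\sigma_c,\underline\sigma)$ with $c=(1,-t)$. Define
$$
\mathcal C_{\rm F}=\{t:\ n^{1/2}|\hat\tau_Y-t\hat\tau_D|\le q\tilde\sigma(t)\},\qquad
\mathcal C_{\rm W}=\Big[\hat\tau_{\rm OB}\pm\frac{q\,\tilde\sigma(\hat\tau_{\rm OB})}{n^{1/2}|\hat\tau_D|}\Big],
$$
with $\mathcal C_{\rm W}=\mathbb R$ if $\hat\tau_D=0$. The first set is of Fieller type; see Li and Ding (2017) and Aronow et al. (2024) for related randomization-based sets. The second is exactly Ren's interval whenever the floor is inactive.

**Theorem 2.** *Under Conditions 1 and 2, for every finite population and every choice of logistic fits,*
$$
\mathrm{pr}(\tau\notin\mathcal C_{\rm F})\le\alpha+C(\delta/\underline\sigma)^{1/2},\qquad
\mathrm{pr}(\tau\notin\mathcal C_{\rm W})\le\alpha+C(\delta/\underline\sigma)^{1/2}+\frac{C}{n^{1/2}\tau_D}.
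$$

If $p\log n=o(n^{1/2})$, the floor may tend to zero, for example as $(\nu/n^{1/2})^{1/6}$. Then $\mathcal C_{\rm F}$ is asymptotically valid uniformly over all populations that satisfy Condition 2. The same holds for $\mathcal C_{\rm W}$ when $n^{1/2}\tau_D\to\infty$.

**Remark 3.** Some floor is needed even without covariates. Suppose that all units comply and that $Y_1(1)$ is the only nonzero potential outcome. With probability $1-\pi$, the unadjusted interval is $\{0\}$ and misses $\tau=1/n$.

### 3.3 Sharpness of the dimension condition

**Theorem 3.** *Let $n\to\infty$ through multiples of four, with $\pi=1/2$ and $\underline\sigma\le1/2$. In each case below, there are populations of compliers with at most $p_n$ covariates, and unpenalized logistic fits, for which both confidence sets have the stated behavior.*

*(i) If $\liminf p_n\log n/n^{1/2}>0$, the upper limit of the coverage probability is less than $1-\alpha$. If $p_n\log n/n^{1/2}\to\infty$, the coverage tends to zero.*

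*(ii) If $p_n/n^{1/2}\to\infty$, the coverage tends to zero even though both outcome regressions have unique maximum likelihood estimates with probability tending to one.*

Thus $p\log n=o(n^{1/2})$ is the exact condition for validity over all populations and all logistic fits. Part (i) uses the non-uniqueness of fits under separation, much as in lower bounds for arbitrary consistent classifiers (Auer and Ortner, 2007). Part (ii) shows that a careful choice among fits can gain at most a logarithmic factor.

## 4 Extension to multiplicative complier average treatment effect

Let $G=YD$ and $H=Y(1-D)$. If $\tau_H\ne0$, the risk ratio among compliers is $\tau_M=-\tau_G/\tau_H\ge0$ (Abadie, 2002; Ren, 2021). Take $\mathcal R=\{G,H\}$, let $c(t)=(1,t)/\max(1,t)$, and define
$$
\mathcal C_{\rm M}=\{t\ge0:\ n^{1/2}|\hat\tau_{c(t)}|\le q\max(\hat\sigma_{c(t)},\underline\sigma)\}.
$$

**Theorem 4.** *Under Conditions 1 and 2, if $\tau_H\neq0$, then $\mathrm{pr}(\tau_M\notin\mathcal C_{\rm M})\le\alpha+C(\delta/\underline\sigma)^{1/2}$.*

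This bound remains useful for rare outcomes. Suppose that $\sum_iY_i(z)\le m\le n$ for $z=0,1$. The intercept-only model gives $\Lambda\le m\log(en/m)$. The natural scale of $\hat\sigma_c$ is $(m/n)^{1/2}$. With a floor of this order, the error term vanishes whenever $\nu\log(en/m)=o(m^{1/2})$.

## 5 Discussion

Randomization and a limit on the number of covariates suffice to justify arm-specific logistic adjustment. Separation and outlying covariates can change the precision of the estimator, but they do not invalidate its confidence sets.

We have not optimized the constants, and we do not claim that the exponent $1/3$ is sharp. The results concern validity and do not guarantee an efficiency gain. They also do not cover a single model fitted to both arms, or the calibrated estimator. It remains open whether some rule for choosing among separated fits removes the logarithm from the dimension condition.

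# Supplementary Material

## A Proof of main results

Put $d=p+1$ and $\rho=n^{1/2}\delta=(\Lambda\nu)^{1/3}+\nu$. Since $\hat\tau_c$, $\tau_c$, and $\sigma_c$ are bounded, Theorem 1 is trivial if $\nu>n$ or if $n$ is bounded. In Sections A.1 and A.2, we therefore assume that $n$ is large and $\nu\le n$.

### A.1 Auxiliary lemmas

Fix one response and one arm, and write $R_i$ for the corresponding potential outcome. Let $\ell(t)=\log(1+e^t)$ and $x_i=(1-2R_i)\tilde X_i$, and define
$$
\ell_i(\theta)=\ell(x_i^{\rm T}\theta),\qquad r_i(\theta)=\ell'(x_i^{\rm T}\theta),\qquad L_S=\sum_{i\in S}\ell_i+J,\qquad \mathcal E_S=L_S-\inf L_S .
$$
Then $L_S$ is the objective of Section 3.1, and the residual of unit $i$ at $\theta$ is $(2R_i-1)r_i(\theta)$.

In this subsection, a random $S$ is uniform among sets of size $k$, the size of the arm. We write $\pi=k/n$ and $I_i=1\{i\in S\}$.

**Lemma 1.** *With probability at least $1-n^{-2}$, the following hold for all $\theta,\theta'$, where $e=\mathcal E_S(\theta)+\mathcal E_S(\theta')$ and all norms and sums run over all $n$ units:*
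$$
\|r(\theta)-r(\theta')\|_2^2\le C(e+\nu),\qquad \|r(\theta)-r(\theta')\|_1\le C\{(ne)^{1/2}+\nu\},
$$
$$
\sum_i\min\{1,\nu\ell_i(\theta)/n\}\le C\nu\{1+L_S(\theta)/n\}.
$$
*The same is true for a uniform set of size $k-1$.*

*Proof.* Suppose that $\mathcal F\subset[0,1]^n$ has a sup-norm net of radius $C/n$ and cardinality at most $e^{C\nu}$. We claim that, with probability at least $1-n^{-2}$,
$$
\Big(\sum_{i=1}^ng_i\Big)^{1/2}\le\Big(\pi^{-1}\sum_{i\in S}g_i\Big)^{1/2}+C\nu^{1/2}\qquad\text{for all }g\in\mathcal F. \tag{S.1}
$$
Under independent Bernoulli$(\pi)$ sampling, the lower-tail Chernoff bound gives $\sum_Sg_i\ge\pi\sum g_i-(2\pi t\sum g_i)^{1/2}$ with probability at least $1-e^{-t}$. This implies (S.1) for that $g$, with last term $(2t/\pi)^{1/2}$. Conditioning on $|S|=k$ multiplies probabilities by at most $n+1$, because $k$ is the binomial mode. A union bound with $t=C\nu$ handles the net, and passing to $\mathcal F$ changes each sum by $O(1)$.

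The indicators $1\{x_i^{\rm T}\theta>j/n\}$, for $i\le n$ and integers $|j|\le n^2$, divide $\mathbb R^d$ into at most $\{n(2n^2+1)+1\}^d$ cells. Within a cell, each $r_i$ and each $\min(1,\nu\ell_i/n)$ varies by at most $1/n$. So (S.1) applies to the three classes in the statement, and the third inequality follows.

For the first two, $0\le\ell''\le1/4$ gives $\ell(a)-\ell(b)-\ell'(b)(a-b)\ge2\{\ell'(a)-\ell'(b)\}^2$. Apply this at the midpoint of $\theta$ and $\theta'$, and use convexity of $J$, to obtain
$$
\sum_{i\in S}\{r_i(\theta)-r_i(\theta')\}^2\le L_S(\theta)+L_S(\theta')-2L_S\{(\theta+\theta')/2\}\le e.
$$
Now use (S.1) and the Cauchy–Schwarz inequality. ∎

We next choose a convenient near-minimizer. Fix $\varepsilon>0$ so small that $F_S=L_S+\varepsilon\|\theta\|_2^2$ satisfies $\min F_S\le\inf L_S+1/n$ for all $2^n$ sets $S$. No bound below depends on $\varepsilon$.

Choose $b_i\in(-3\log n,-2\log n)$ so that no $\theta$ satisfies more than $d$ of the equations $x_i^{\rm T}\theta=b_i$. Almost every choice has this property. Define
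$$
\ell_i^\circ(\theta)=\ell\{\max(x_i^{\rm T}\theta,b_i)\},\qquad F_S^\circ=\sum_{i\in S}\ell_i^\circ+J+\varepsilon\|\theta\|_2^2 .
$$
Let $\theta_S$ be the unique minimizer of $F_S^\circ$, and put $r_i^S=r_i(\theta_S)$. Since $0\le F_S^\circ-F_S\le1/n$, we have $\mathcal E_S(\theta_S)\le2/n$.

**Lemma 2.** *For any set $S$ and $i\in S$, let $t_i=\min\{1,|x_i^{\rm T}(\theta_{S\setminus i}-\theta_S)|\}$. Then*
$$
\sum_{i\in S}(1-r_i^S)t_i\le C\nu,\qquad \sum_{i\in S}|r_i^{S\setminus i}-r_i^S|\le C\nu .
$$

*Proof.* If $x_i^{\rm T}\theta_S<b_i$, then $\ell_i^\circ$ is constant near $\theta_S$, so $\theta_{S\setminus i}=\theta_S$. At most $d$ units have $x_i^{\rm T}\theta_S=b_i$. It remains to treat $S^*=\{j\in S:x_j^{\rm T}\theta_S>b_j\}$.

For $j\in S^*$, write $r_j=r_j^S\ge n^{-3}/2$ and $w_j=r_j(1-r_j)$. Let $\psi(t)=t^2/(2+|t|)$. We have $\ell_j^\circ\ge\ell_j$, $\ell''(a+t)\ge e^{-|t|}\ell''(a)$, and $|t|-1+e^{-|t|}\ge\psi(t)$. Therefore
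$$
B_j(h):=\ell_j^\circ(\theta_S+h)-\ell_j(\theta_S)-r_jx_j^{\rm T}h\ \ge\ w_j\psi(x_j^{\rm T}h).
$$
The function $F_S^\circ(\theta_S+h)-\sum_{S^*}B_j(h)$ is convex, since the subtraction replaces some convex terms by affine ones. It differs from $F_S^\circ(\theta_S+h)$ by $o(\|h\|)$, so it too is minimized at $h=0$. Hence
$$
F_S^\circ(\theta_S+h)-F_S^\circ(\theta_S)\ge\sum_{j\in S^*}B_j(h).
$$

Let $i\in S^*$, and let $h$ lie on the segment from $0$ to $\theta_{S\setminus i}-\theta_S$. Then $F^\circ_{S\setminus i}(\theta_S+h)\le F^\circ_{S\setminus i}(\theta_S)$, so the left side above is at most $B_i(h)+r_ix_i^{\rm T}h$. Thus $\sum_{S^*\setminus i}w_j\psi(x_j^{\rm T}h)\le r_ix_i^{\rm T}h$, and in particular $x_i^{\rm T}h\ge0$. Choose $h_i$ on the segment with $x_i^{\rm T}h_i=t_i$. As $w_i\psi(t_i)\le r_it_i$,
$$
\sum_{j\in S^*}w_j\psi(x_j^{\rm T}h_i)\le2r_it_i. \tag{S.2}
$$
Also, $1-\ell'(a+t)\ge e^{-t}\{1-\ell'(a)\}$ for $t\ge0$, so $0\le r_i^{S\setminus i}-r_i\le(1-r_i)t_i$. It therefore suffices to prove the first inequality of the lemma.

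Fix $\gamma>0$. For positive weights $(\omega_j)_{j\in S^*}$, put $M=\sum\omega_jx_jx_j^{\rm T}$ and $a_j(\omega)=(\gamma x_j^{\rm T}M^+x_j)^{1/2}$, where $M^+$ is the pseudoinverse. On the box $\eta w\le\omega\le w$, we have $a_j(\omega)\le\eta^{-1/2}a_j(w)$. For small $\eta>0$, the continuous map $\omega\mapsto\{w_j/(2+a_j(\omega))\}_j$ therefore sends the box into itself. Take a fixed point, by Brouwer's theorem.

If $h^{\rm T}Mh=\gamma$, then $|x_j^{\rm T}h|\le a_j$ for all $j$, and so $\sum w_j\psi(x_j^{\rm T}h)\ge\sum\omega_j(x_j^{\rm T}h)^2=\gamma$. By scaling, the lower bound $\gamma$ holds whenever $h^{\rm T}Mh\ge\gamma$. Consequently, if $2r_it_i<\gamma$, then (S.2) forces $h_i^{\rm T}Mh_i<\gamma$, and hence $t_i\le a_i$. For such $i$,
$$
w_it_i^2\le\omega_i(2+a_i)\min(1,a_i^2)\le3\omega_ia_i^2 .
$$
Since $\sum\omega_ja_j^2\le\gamma d$ and $(1-r_i)t_i=w_it_i^2/(r_it_i)$, the units with $\gamma/4\le r_it_i<\gamma/2$ contribute at most $12d$ to the sum.

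Units with $t_i<1/n$ contribute at most one in total. The others have $r_it_i\in[n^{-4}/2,1]$, an interval covered by $O(\log n)$ such ranges. ∎

Now set $\beta=\nu/\rho^2$, and define the tempered posterior density
$$
\kappa_S(\theta)=e^{-\beta F_S(\theta)}/\mathcal Z_S,\qquad \mathcal Z_S=\int e^{-\beta F_S}.
$$
Let $K=120\{\beta(\Lambda+1)+2d\}$. Since $\Lambda\nu\le\rho^3$, we have $K\le C\rho$.

**Lemma 3.** *For every set $S$:*

*(a) $\int\mathcal E_S\,\kappa_S\le d/\beta+1/n$.*

*(b) $\sum_{i\in S}\mathrm{TV}(\kappa_S,\kappa_{S\setminus i})\le\sum_{i\in S}(1-\mathcal Z_S/\mathcal Z_{S\setminus i})\le K$, where $\mathrm{TV}$ is total variation distance.*

*(c) If $S'$ is obtained by deleting the elements of $S$ independently, each with probability at most $\lambda<1$, then $E(\mathcal Z_S/\mathcal Z_{S'})\ge(1-\lambda)^K$.*

*Proof.* Let $\theta\sim\kappa_S$. The density is locally Lipschitz and has Gaussian decay. Integration by parts gives $\beta E\{\nabla F_S(\theta)^{\rm T}(\theta-\theta_0)\}=d$ for any fixed $\theta_0$. Taking $\theta_0$ to minimize $F_S$ and using convexity gives $EF_S\le\min F_S+d/\beta$. This proves (a).

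Next take $\theta_0=E\theta$. The convex part $J+\varepsilon\|\theta\|_2^2$ contributes a nonnegative amount to the identity, by convexity and Jensen's inequality. With $f=\beta\ell$ and $m_i=x_i^{\rm T}\theta$, we obtain $\sum_S\mathrm{cov}\{f'(m_i),m_i\}\le d$. Also, $\sum_SEf(m_i)\le\beta EF_S\le\beta(\Lambda+1)+d$. So the nonnegative numbers
$$
\eta_i=Ef(m_i)+\mathrm{cov}\{f'(m_i),m_i\}
$$
sum to at most $K/120$.

We show that $1-\mathcal Z_S/\mathcal Z_{S\setminus i}\le120\eta_i$. Drop the index from $m_i$ and $\eta_i$, and assume that $\eta\le1/120$, as otherwise there is nothing to prove. Let $g$ be the density of $m$, and let $h=ge^f$. Then $h$ is proportional to a marginal density of $\kappa_{S\setminus i}$, and $\int h=\mathcal Z_{S\setminus i}/\mathcal Z_S$. Marginals of log-concave densities are log-concave (Prékopa, 1973), so $h$ is log-concave.

For an independent copy $\tilde m$, convexity gives $f'(m)(\tilde m-m)_+\le f(\tilde m)$. Hence $E\{f'(m)(m-\tilde m)_+\}\le\eta$. Let $a$ be the lower quartile of $m$, and define $y_1,y_2$ by $f(y_1)=1/2$ and $f(y_2)=1$. Markov's inequality gives $\mathrm{pr}(m>y_1)\le2\eta$, so $a<y_1$. Then
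$$
\eta\ge\frac14\int_{y_1}^{y_2}f'(y)(y-a)g(y)\,dy .
$$
So some $y\in[y_1,y_2]$ satisfies $(y-a)g(y)\le8\eta$, and therefore $(y-a)h(y)\le8e\eta$.

On the other hand, $\int_a^yh\ge3/4-2\eta\ge1/2>8e^2\eta$. Thus $h$ exceeds $e\,h(y)$ somewhere in $[a,y]$. Log-concavity gives $h(y+s)\le h(y)e^{-s/(y-a)}$ for $s\ge0$, so $\int_y^\infty h\le8e\eta$. Below $y$, we have $h-g\le(e-1)fg$. Altogether,
$$
1-\mathcal Z_S/\mathcal Z_{S\setminus i}\le\int h-1\le(9e-1)\eta .
$$
This proves the second inequality in (b). The first follows from $\kappa_{S\setminus i}\ge(\mathcal Z_S/\mathcal Z_{S\setminus i})\kappa_S$.

For (c), delete the elements at independent unit exponential times, and let $S_t$ be the set remaining at time $t$. By (b),
$$
\frac{d}{dt}E\mathcal Z_{S_t}^{-1}=-E\Big\{\mathcal Z_{S_t}^{-1}\sum_{i\in S_t}(1-\mathcal Z_{S_t}/\mathcal Z_{S_t\setminus i})\Big\}\ge-K\,E\mathcal Z_{S_t}^{-1}.
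$$
Integrate up to the time with $e^{-t}=1-\lambda$. Smaller deletion probabilities only increase the expectation, because $\mathcal Z_S^{-1}$ increases with $S$. ∎

Given the assignment, draw $\vartheta\sim\kappa_S$, independently for each response and arm. Let $\Theta$ collect these draws, of which there are at most eight. For the response and arm under consideration, put $v_i=r_i^S-r_i(\vartheta)$. Lemmas 1 and 3(a) give
$$
E\|v\|_2^2\le C(d/\beta+\nu)\le C\rho^2/\log n. \tag{S.3}
$$

**Lemma 4.** *On an extension of the probability space, there is a vector $\tilde Z$ with the same law as $Z$, independent of $\Theta$, such that $E\|Z-\tilde Z\|_1\le C\rho$.*

*Proof.* Here $S$ denotes the treated set, and $Q_S$ the conditional density of $\Theta$. Consider the symmetric walk that removes a uniform element of $S$ and then adds a uniform element from outside the remaining set. Call the result $S'$. When $S'\ne S$, each arm loses a uniform member of its old set and gains a uniform member of its new set. Lemma 3(b) and the triangle inequality give $E\,\mathrm{TV}(Q_S,Q_{S'})\le CK/n$.

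For fixed $\Theta$, accept each move with probability $\min\{1,Q_{S'}(\Theta)/Q_S(\Theta)\}$. This Metropolis chain has the conditional law of $S$ given $\Theta$ as its unique stationary law. Its stationary rejection probability, averaged over $\Theta$, is $E\,\mathrm{TV}(Q_S,Q_{S'})$.

Couple it with a copy $\tilde S$ of the walk that never rejects. Match the removed elements by a bijection that fixes the common choices, and do the same for the added elements. If $h=|S\setminus\tilde S|$, the removal lowers $h$ by one with probability $h/n_1$. The addition does not raise it, and a rejection raises it by at most one. Under a stationary law of the coupled chain, therefore, $Eh\le n_1\mathrm{pr}(\text{rejection})$.

Take the Cesàro limit from a fixed state as this stationary law, so that it is measurable in $\Theta$. Its second marginal is uniform for every $\Theta$, so $\tilde S$ is independent of $\Theta$. Averaging over $\Theta$ gives $Eh\le CK$. ∎

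For a fixed set $A$ of units, define the remainder
$$
W_A=\sum_{i\in A}(I_i-\pi)v_i .
$$
Lemma 5 bounds its positive part, and Lemma 6 bounds its mean.

**Lemma 5.** $E(W_A)_+\le C\rho$.

*Proof.* Fix $\theta$ and $\lambda\in(0,1/2]$. For a set $S$ of any size, put $v_i=r_i^S-r_i(\theta)$ and
$$
\phi_i(S)=\pi+\lambda\pi(1-\pi)v_i1\{i\in A\},\qquad
\mathcal B_S=\{U\in[0,1]^n:\ U_i\le\phi_i(S)\iff i\in S\}.
$$

We first show that the boxes $\mathcal B_S$ are disjoint. Suppose that $U\in\mathcal B_S\cap\mathcal B_{S'}$ with $S\ne S'$. For $i\in S\setminus S'$, we have $\phi_i(S)>\phi_i(S')$, and so $x_i^{\rm T}\theta_S>x_i^{\rm T}\theta_{S'}$. The reverse holds on $S'\setminus S$. Thus $\theta_S\ne\theta_{S'}$. Because $\ell_i^\circ$ is nondecreasing in $x_i^{\rm T}\theta$, it also follows that
$$
F_S^\circ(\theta_S)+F_{S'}^\circ(\theta_{S'})\ge F_S^\circ(\theta_{S'})+F_{S'}^\circ(\theta_S).
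$$
This contradicts the uniqueness of the two minimizers.

Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the volume of $\mathcal B_S$ is
$$
\pi^{|S|}(1-\pi)^{n-|S|}\prod_{i\in A}\{1+\lambda(I_i-\pi)v_i\}\ \ge\ \pi^{|S|}(1-\pi)^{n-|S|}e^{\lambda W_A-\lambda^2\|v\|_2^2}.
$$

Let $S(U)=\{i:U_i\le\pi\}$. If $U$ is uniform on $\mathcal B_S$, then $S(U)$ arises from $S$ by deleting a set $S^-$ and adding a set $S^+$. The units change status independently, each with probability at most $\lambda$. The losses are nonnegative, so
$$
\kappa_{S(U)}(\theta)\ge\kappa_S(\theta)\,\frac{\mathcal Z_S}{\mathcal Z_{S\setminus S^-}}\prod_{i\in S^+}e^{-\beta\ell_i(\theta)}.
$$
Put $\Gamma=\sum_{i\notin S}\{1-e^{-\beta\ell_i(\theta)}\}$. By Lemma 3(c) and the bound $1-t\ge e^{-2t}$ on $[0,1/2]$, the average of $\kappa_{S(U)}(\theta)$ over $\mathcal B_S$ is at least $\kappa_S(\theta)e^{-2\lambda(K+\Gamma)}$. Disjointness now yields
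$$
1=\iint\kappa_{S(U)}(\theta)\,dU\,d\theta\ \ge\ \sum_S\pi^{|S|}(1-\pi)^{n-|S|}\int e^{\xi}\,\kappa_S(\theta)\,d\theta,
$$
where $\xi=\lambda W_A-\lambda^2\|v\|_2^2-2\lambda(K+\Gamma)$.

Keeping only the sets of size $k$ gives $Ee^\xi\le n+1$ under the law of $(S,\vartheta)$. Hence $E\xi_+\le\log(n+2)$ by Jensen's inequality. Moreover, Lemma 3(b), applied to sets of size $k+1$, gives
$$
E\Gamma=E\sum_{i\notin S}(1-\mathcal Z_{S\cup i}/\mathcal Z_S)\le\frac{n-k}{k+1}K .
$$
Therefore $E(W_A)_+\le\lambda^{-1}\log(n+2)+\lambda E\|v\|_2^2+CK$. Take $\lambda=(\log n)/(2\rho)$ and use (S.3). ∎

**Lemma 6.** *With $W=W_{\{1,\dots,n\}}$, we have $|EW|\le C\rho$. Consequently, $E|W_A|\le C\rho$ for every fixed $A$.*

*Proof.* The arm size is fixed, so a unit can leave $S$ only by exchange with a partner. We choose partners that are fitted well, because they have little effect on the fit. Let $m=\lfloor k/4\rfloor$. Let $\chi_j(\vartheta)$ indicate the $m$ units with the smallest $r_j(\vartheta)$, with ties broken by index.

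*Step 1: reduction to the effect of one partner.* Direct expansion gives
$$
mW=\sum_{i\in S,\,j\notin S}(v_i\chi_j-v_j\chi_i)+\Big(\sum_iv_i\Big)\sum_j(I_j-\pi)\chi_j. \tag{S.4}
$$
In the last term, replace $I$ by its version $\tilde I$ from Lemma 4. Since $|\sum v_i|\le n$, this costs at most $Cn\rho$ in expectation. By independence, $E\{\sum(\tilde I_j-\pi)\chi_j\}^2\le n$. The Cauchy–Schwarz inequality and (S.3) then show that the last term of (S.4) has expected absolute value at most $Cn\rho$.

For the double sum, let $T$ be uniform of size $k-1$, and let $i\ne j$ be uniform outside $T$. The expectation of the double sum is $k(n-k)$ times
$$
E\big[\{r_i^{T\cup i}-r_i(\vartheta)\}\chi_j-\{r_j^{T\cup i}-r_j(\vartheta)\}\chi_i\big],\qquad\vartheta\sim\kappa_{T\cup i}.
$$
Interchange $i$ and $j$ in the second term. In the first, replace $\kappa_{T\cup i}$ by $\kappa_{T\cup j}$, at a cost of at most $CK/n$ by Lemma 3(b). The terms $r_i(\vartheta)$ cancel, leaving $E\{\chi_j(r_i^{T\cup i}-r_i^{T\cup j})\}$ with $\vartheta\sim\kappa_{T\cup j}$.

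By Lemma 2, $E|r_i^{T\cup i}-r_i^T|\le C\nu/k$. Now write $S=T\cup j$ and $h_j=\|r^S-r^T\|_1$. Averaging over $i\notin S$ gives
$$
|EW|\le C\rho+CE(\chi_jh_j),
$$
where $S$ is uniform, $j$ is uniform in $S$, and $\vartheta\sim\kappa_S$.

*Step 2: two bounds on $h_j$.* Since $F_S^\circ(\theta_S)\le F_S^\circ(\theta_T)$,
$$
F_T^\circ(\theta_S)-F_T^\circ(\theta_T)\le\ell_j^\circ(\theta_T)-\ell_j^\circ(\theta_S)\le\min\{|x_j^{\rm T}(\theta_T-\theta_S)|,\ \ell_j(\theta_T)\}.
$$
So $\mathcal E_T(\theta_S)$ is at most this minimum plus $2/n$. Let $t_j$ be as in Lemma 2, and let $g_j=\min\{1,\nu\ell_j(\theta_T)/n\}$. Apply Lemma 1 to $T$, using $h_j\le n$ instead when $t_j=1$ or $g_j=1$. Outside an event of probability $n^{-2}$, which contributes at most $1/n$ to $Eh_j$, we obtain
$$
h_j\le C(nt_j+\nu),\qquad h_j\le C\{n(g_j/\nu)^{1/2}+ng_j+\nu\}. \tag{S.5}
$$
Also, $L_T(\theta_T)\le n$, and $j$ is uniform outside $T$. The last inequality of Lemma 1 therefore gives $Eg_j\le C\nu/n$.

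*Step 3: averaging over the partner.* The first bound in (S.5) and Lemma 2 give $E[h_j1\{r_j^S\le7/8\}]\le C\nu$. It remains to treat the event $B=\{\chi_j=1,\ r_j^S>7/8\}$.

We have $\ell_i(\theta_S)=-\log(1-r_i^S)$ and $\sum_S\ell_i(\theta_S)\le k\log2+2/n$. So at least $k/4\ge m$ units have $r_i^S\le3/4$. Each unit $l$ with $\chi_l=1$ and $r_l^S>7/8$ can thus be matched to a distinct unit $l'$ with $\chi_{l'}=0$ and $r_{l'}^S\le3/4$. Since $r_l(\vartheta)\le r_{l'}(\vartheta)$, each pair has $v_l-v_{l'}>1/8$. There are consequently at most $128\|v\|_2^2$ pairs, and $\mathrm{pr}(B)\le C\rho^2/n$.

The second bound in (S.5) now gives
$$
E(h_j1_B)\le Cn\{\mathrm{pr}(B)\,Eg_j/\nu\}^{1/2}+C\nu\le C\rho .
$$
This proves $|EW|\le C\rho$. Finally, Lemma 5 yields
$$
E|W_A|=2E(W_A)_+-EW_A\le2E(W_A)_++E(W_{A^c})_++|EW|\le C\rho.\qquad∎
$$

### A.2 Proof of Theorem 1

First consider one response and one arm, in the notation of Section A.1. Let $\hat\eta_i=R_i-\hat\mu_i=(2R_i-1)\hat r_i$ be the residuals of the chosen fit. Let $\bar\eta_i=(2R_i-1)r_i(\vartheta)$ be those of the posterior draw. The bounds below on near-minimizers extend to their limits by continuity.

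As a function of the intercept, $L_S$ has derivative $-\sum_S\hat\eta_i$ and second derivative at most $k/4$. Moving the intercept could thus lower $L_S$ by at least $2(\sum_S\hat\eta_i)^2/k$. Hence $|\sum_S\hat\eta_i|\le1$, and
$$
\sum_i(\hat R_i-R_i)=-\sum_{i\notin S}\hat\eta_i=\pi^{-1}\sum_i(I_i-\pi)\hat\eta_i+O(1).
$$

We make three replacements in the last sum.

1. Replace $\hat r$ by $r^S$. Lemma 1, with $e\le3/n$, gives $E\|\hat r-r^S\|_1\le C\nu$.
2. Replace $r^S$ by $r(\vartheta)$. The change is $W_A-W_{A^c}$ with $A=\{i:R_i=1\}$, which Lemma 6 controls.
3. Replace $I$ by $\tilde I$, using Lemma 4.

Together with (S.3), these give
$$
E\Big|\sum_i(\hat R_i-R_i)-\pi^{-1}\sum_i(\tilde I_i-\pi)\bar\eta_i\Big|\le C\rho,\qquad E\|\hat\eta-\bar\eta\|_2^2\le C\rho^2 .
$$

Now return to $\pi=n_1/n$ and combine the responses and arms. Put $\hat u_i=\hat A_i(1)/\pi+\hat A_i(0)/(1-\pi)$, and define $\bar u_i$ in the same way from the residuals $\bar\eta$. Then $\bar u$ is a bounded function of $\Theta$, and
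$$
E\Big|n(\hat\tau_c-\tau_c)-\sum_i(\tilde Z_i-\pi)\bar u_i\Big|\le C\rho,\qquad E\|\hat u-\bar u\|_2^2\le C\rho^2. \tag{S.6}
$$
For fixed $u$, the sum $\sum(\tilde Z_i-\pi)u_i$ has standard deviation $V(u)=\{n\pi(1-\pi)\mathrm{Var}_n(u)\}^{1/2}$. Expanding the variance shows that $V(\hat u)=n^{1/2}\sigma_c$.

We use the $L^1$ combinatorial central limit theorem of Goldstein (2007). Let $(a_{ij})$ be an $n\times n$ array with zero row and column sums, with $n\ge3$. Suppose that its sum along a uniform permutation has variance $V^2>0$. Then the 1-Wasserstein distance from that sum to $N(0,V^2)$ is at most an absolute constant times $\sum|a_{ij}|^3/\{(n-1)V^2\}$. This ratio is at most $\max|a_{ij}|$, because $(n-1)V^2=\sum a_{ij}^2$.

Apply this conditionally on $\Theta$, with $a_{ij}=(1\{j\le n_1\}-\pi)(\bar u_i-n^{-1}\sum_l\bar u_l)$. This is permitted because $\tilde Z$ is independent of $\Theta$. The conditional quantile coupling gives a standard normal $N$ with
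$$
E\Big|\sum_i(\tilde Z_i-\pi)\bar u_i-V(\bar u)N\Big|\le C .
$$
If $V(\bar u)=0$, the sum vanishes and any independent $N$ will do. Since $|V(\hat u)-V(\bar u)|\le\|\hat u-\bar u\|_2$, the first claim follows from (S.6) and the Cauchy–Schwarz inequality.

For the second claim, apply (S.1) in arm $z$ to the vectors $g_i=(a_i-b)^2/64$. Here $a$ ranges over the combined residuals for all coefficient vectors of the logistic models, and $|b|\le4$. The cells of Lemma 1 and a grid for $b$ supply the required net. Take $a=\hat A(z)$, and let $b$ be its mean in arm $z$. With probability at least $1-n^{-2}$,
$$
[\mathrm{Var}_n\{\hat A(z)\}]^{1/2}\le s_z+C(\nu/n)^{1/2}.
$$
Dropping the last term of $\sigma_c^2$ gives $\sigma_c\le\hat\sigma_c+C(\nu/n)^{1/2}$ with probability at least $1-2n^{-2}$. Since $\sigma_c\le C$ always, the claim follows. ∎

### A.3 Proof of Theorems 2 and 4

We may assume that $n$ is large and $\delta\le1$, since otherwise the bounds are trivial. Take $c=(1,-\tau)$, so that $\tau_c=0$, and put $T=n^{1/2}\hat\tau_c$. By Theorem 1,
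$$
|T|\le\tilde\sigma(\tau)|N|+\zeta,\qquad \zeta=|T-\sigma_cN|+(\sigma_c-\hat\sigma_c)_+|N|,\qquad E\zeta\le C\delta. \tag{S.7}
$$
If $\tau\notin\mathcal C_{\rm F}$, then $|N|>q-\zeta/\underline\sigma$. The density of $|N|$ is below one. For any $t>0$, this event therefore has probability at most $\alpha+t+C\delta/(t\underline\sigma)$. Taking $t=(\delta/\underline\sigma)^{1/2}$ proves the bound for $\mathcal C_{\rm F}$. The same argument with $c=c(\tau_M)$ proves Theorem 4.

For $\mathcal C_{\rm W}$, Theorem 1 gives $E|\hat\tau_D-\tau_D|\le Cn^{-1/2}$. So $\hat\tau_D\ge\tau_D/2$, except with probability $C/(n^{1/2}\tau_D)$.

The map $c\mapsto\hat\sigma_c$ is a seminorm, and $p+1\le n^{1/2}$, so $\tilde\sigma$ is $C$-Lipschitz. Also, $T=n^{1/2}\hat\tau_D(\hat\tau_{\rm OB}-\tau)$. When $\hat\tau_D\ge\tau_D/2$, it follows that $\tilde\sigma(\tau)\le\tilde\sigma(\hat\tau_{\rm OB})+\gamma|T|$, with $\gamma=C/(n^{1/2}\tau_D)$.

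Non-coverage means that $|T|>q\tilde\sigma(\hat\tau_{\rm OB})\ge q\underline\sigma$. Dividing (S.7) by $|T|$ then gives $1\le(1/q+\gamma)|N|+\zeta/(q\underline\sigma)$. Hence $|N|\ge q-q^2\gamma-\zeta/\underline\sigma$, and we conclude as before. ∎

### A.4 Proof of Theorem 3

In both constructions, $D_i(z)=z$, and we fit $D$ by these constants. Then $\hat\tau_D=1$ and $\mathcal C_{\rm F}=\mathcal C_{\rm W}$.

**Part (i).** Give $n/2$ base units zero covariates and $Y(1)=Y(0)$, with half of these outcomes equal to one. Give all other units $Y(1)=Y(0)=0$. Divide them as evenly as possible into $k=\min(\lfloor p_n/3\rfloor,\lfloor n^{1/2}\rfloor)$ blocks, and place the units of each block at distinct points of a circle. Each block has three covariates of its own, which vanish outside it: its indicator and the two coordinates.

Let $s=\lfloor(\log_2n)/4\rfloor$. As in Lemma 1, compare with Bernoulli sampling. The probability that some block lacks a run of $s$ consecutive control units is at most
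$$
(n+1)k(1-2^{-s})^{\lfloor n^{1/2}/(2s)\rfloor}\to0 .
$$
When the runs exist, choose in each block an affine function that is positive on one such run and negative on the other units. For the treated-arm fit, let these functions grow by a common factor tending to infinity, and fit the base units by their sample mean. The loss tends to its infimum, so the limit is a logistic fit. It imputes one for exactly $ks$ block units.

In the control arm, fit all blocks by zero and the base units by their sample mean. If $\Delta$ is the difference in means among the base units, then
$$
n^{1/2}(\hat\tau_{\rm OB}-\tau)=n^{1/2}\Delta/2+ks/n^{1/2}.
$$
Condition on the number of treated base units and apply the hypergeometric central limit theorem. This gives $n^{1/2}\Delta/2\to N(0,1/2)$ in distribution. Moreover, $\hat\sigma_c^2\to1/2$ in probability, so the floor is inactive.

Under the first assumption of (i), the shift $ks/n^{1/2}$ is bounded away from zero. Under the second, it diverges. Both conclusions follow.

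**Part (ii).** Let $k=\min(\lfloor p_n/2\rfloor,\lfloor n^{2/3}\rfloor)$ and $m=\lfloor n/(18k)\rfloor$. Take $k$ copies of the population in Remark 1, each with its exceptional unit at covariate value $M$. Give each block its own indicator and slope covariate. The remaining units form a base group with zero covariates, $Y(1)=Y(0)$, and event rate tending to $1/2$.

Call the base group, and each level $X=0$ or $X=1$ of a block, a cell. Every cell has at least a constant multiple of $n^{1/3}$ units. By Hoeffding's inequality, with probability tending to one, each arm contains at least a quarter of each cell, with an event rate within $0.1$ of the cell's rate. On this event, both maximum likelihood estimates exist and are unique.

Fix such an assignment and let $M\to\infty$. The ordinary units keep the fitted coefficients bounded. In each block, the limits are as follows.

- In the control arm, the fit tends to the two cell means and to one at the exceptional unit. This is that unit's true $Y(0)$.
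- If the exceptional unit is a control, the treated-arm fit equals the cell means and tends to one at that unit. The imputation error for its $Y(1)$ tends to one.
- If the exceptional unit is treated, the treated-arm fit at the ordinary units tends to their pooled mean.

To verify the last statement, note that the exceptional unit's loss stays bounded, so every limiting slope is nonpositive. Among such slopes, the pooled fit uniquely minimizes the loss of the ordinary units. The slope $-M^{-1/2}$ attains this minimum in the limit, with vanishing loss at the exceptional unit.

There are finitely many assignments, so we can fix $M$ with all these limits attained to within $1/n$. In each arm, the ordinary units are now fitted by sample means within groups determined by the assignments of the exceptional units. Condition on those assignments and on the group sample sizes. The group errors are then independent and have mean zero, with total variance $O(n)$ when each group has at least a quarter of its units in the arm.

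The number of exceptional controls is $k/2+O_p(k^{1/2})$. Therefore
$$
n(\hat\tau_{\rm OB}-\tau)=k/2+O_p(n^{1/2}).
$$
Since $k/n^{1/2}\to\infty$ and $\tilde\sigma\le C$, the coverage tends to zero. ∎
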